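# On the Robustness of Image-to-Image Translation to Unseen Local Corruptions using Absorbing Noise Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise injection is used to protect image-to-image (I2I) models against corruptions not seen in training, but the divergence bounds behind it grow with the number of pixels $d$. We construct injections, applied both in training and at inference, under which the test risk of every model is at most $e^\varepsilon$ times its training risk plus $\eta$, for any loss in $[0,1]$. Our main result covers all stationary, finite-range corruptions of small amplitude that depend analytically on the image, whether random or deterministic. At fixed accuracy, the injected noise need only be $d^{o(1)}$ times as strong as the corruption, whereas every signal-independent additive injection needs a factor of order $\sqrt d$. For centered stationary additive noise with finite range and enough moments, the dimension disappears entirely and $\eta=0$. For centered i.i.d. noise with variance at most $\sigma^2$ and sixth moment $O(\sigma^6)$, the least additive variance achieving $\eta=0$ is $(1+o(1))\sigma^2/\varepsilon$ as $\varepsilon\to0$. The work is theoretical, and the constants in the first two results are large.

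## 1 Introduction

An I2I model is often deployed on inputs degraded in ways its designer did not anticipate. Shi et al. (2024) observed that training with Gaussian noise protects such models against many other kinds of noise. To explain this, they bounded the change in the output distribution by the divergence between test and training inputs. That bound holds for every network. However, it is proportional to $d$ even for a white Gaussian source, and their comparison of noise types is an expansion at vanishing noise variance.

The dependence on $d$ is real. A large image contains enough pixels to reveal the law of its noise, so a model can behave well under one law and badly under a nearby one. We therefore ask whether a different injection can provide the guarantee:

- Can one injection protect every model against a whole nonparametric class of corruptions, including those that depend on the image?
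- For additive noise of unknown type and unknown spatial correlation, can the guarantee be independent of the resolution?
- What is the least injected intensity that gives consistent performance across noise types and levels?

Our contributions follow these questions. Firstly, we show that a very small random perturbation before Gaussian injection makes every model nearly invariant to all analytic, stationary, finite-range corruptions of amplitude $d^{-o(1)}$ relative to the noise. Additive injection tolerates only $O(d^{-1/2})$. Secondly, for centered stationary finite-range additive noise with enough moments, we obtain a multiplicative risk bound with no dependence on $d$. Thirdly, for centered i.i.d. noise with a sixth-moment bound, we find the optimal additive variance with its leading constant. The optimal intensity is random, and its law is asymptotically exponential.

## 2 Related Work

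Randomized smoothing gives guarantees that hold for every model (Lecuyer et al., 2019; Cohen et al., 2019). Against arbitrary perturbations of amplitude $\sigma$ per pixel, additive smoothing needs noise of order $\sigma\sqrt d$ (Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020). Smoothing over transformation parameters avoids this cost for parametric families that are closed under composition. Other families require bounds on an interpolation or surrogate error (Fischer et al., 2020; Li et al., 2021; Hao et al., 2022). Our class is infinite-dimensional, noncommutative and not closed under composition. Random chains of degradations are also a successful training heuristic (Hendrycks et al., 2020; Wang et al., 2021). Our main construction is such a chain, drawn from a special distribution.

For additive noise, the closest precedent is Sobers et al. (2017). They hide a Gaussian signal behind Gaussian noise of random variance, including exponentially distributed variance. Lou et al. (2024) approximately convert particular known noise laws into others. Pomatto et al. (2020) construct independent noise that induces stochastic dominance between given random variables. Our additive results concern an unknown law, which may be spatially dependent.

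The proofs use several established ideas:

- the inductive proof of zero-freeness (Dobrushin, 1996; Scott & Sokal, 2005) and Taylor approximation of a zero-free logarithm (Barvinok, 2016);
- truncated noncommutative expansions of words (Magnus, 1935; Rigo & Salimov, 2015), and the classical passage from slow growth to almost-invariance in the sense of Følner (1955);
- signed Lévy measures (Lindner et al., 2018) and the Laplace mechanism (Dwork et al., 2006).

The **main aim** of this paper is to obtain, for arbitrary models and sources, the transfer from training noise to unseen corruptions that motivated Shi et al.

## 3 Theoretical Analysis

An image is a vector $x\in[0,1]^d$ indexed by a rectangle $\Lambda\subset\mathbb Z^2$. A corruption $V$ and an injection $K$ are random maps on images, independent of each other and of the data. The model $G$ receives $K(x)$ in training and $K(V(x))$ at inference. Thus, unlike in Shi et al., the injection stays on at inference. One forward pass is used, and $K$ does not know $V$.

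We call $K$ **$(\varepsilon,\eta)$-absorbing** for a class of corruptions if, for every $V$ in the class, every $x\in[0,1]^d$ and every Borel set $A$,

$$
\mathbb P\{K(V(x))\in A\}\le e^\varepsilon\,\mathbb P\{K(x)\in A\}+\eta. \tag{1}
$$

Integrating (1) gives, for every source–target law, every possibly randomized $G$ and every loss $\ell$ with values in $[0,1]$,

$$
\mathbb E\,\ell\big(X,Y,G(K(V(X)))\big)\le e^\varepsilon\,\mathbb E\,\ell\big(X,Y,G(K(X))\big)+\eta. \tag{2}
$$

When $\eta=0$, the loss may be any nonnegative function, and the KL-divergence of the test output from the training output is at most $\varepsilon$. Remaining definitions and all proofs are in the Appendix.

### 3.1 Absorbing Signal-Dependent Corruptions

Fix an integer $r\ge1$ and $\rho\in(0,1]$. Put $D=(2r+1)^2$, and let $x_{[i]}\in\mathbb R^D$ be the patch of radius $r$ around pixel $i$. Let $\Omega_\rho\subset\mathbb C^D$ consist of the points whose coordinates are each at distance less than $\rho$ from $[0,1]$. The class $\mathcal L(\sigma,r,\rho)$ contains all corruptions

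$$
V(x)_i=x_i+g_i(x_{[i]}), \tag{3}
$$

where $(g_i)_{i\in\mathbb Z^2}$ is a stationary, $r$-dependent field of random holomorphic functions on $\Omega_\rho$, real at real points, with $|g_i|\le\sigma$. No centering is required, and the $g_i$ may be deterministic.

**Theorem 1.** *There is a constant $C=C(r,\rho)$ with the following property. Let $\varepsilon,\eta\in(0,\frac14]$, $\tau\in(0,1]$ and $L=\log\frac d{\varepsilon\eta}$, and suppose that*

$$
\sigma\le\tau\,\varepsilon^5\exp\big(-C\sqrt{L\log L}\big). \tag{4}
$$

*Then there is a random map $\Psi$, with $\|\Psi(x)-x\|_\infty\le\varepsilon\tau$ on $[-\sigma,1+\sigma]^d$, such that*

$$
K(x)=\Psi(x)+\tau N,\qquad N\sim\mathcal N(0,I_d)\text{ independent of }\Psi,
$$

*is $(\varepsilon,\eta)$-absorbing for $\mathcal L(\sigma,r,\rho)$.*

For fixed $\varepsilon$, the required ratio $\tau/\sigma$ is $d^{o(1)}$, even if $\eta$ is polynomially small in $d$. The map $\Psi$ is a random chain of small polynomial corruptions. It moves each pixel by a small fraction of the Gaussian noise level, yet no additive noise can replace it.

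**Proposition 1.** *Let $0<\sigma\le\tau$, and let $W$ be independent of the image, with $\mathbb EW_i^2\le\tau^2$ for all $i$. For a universal $c>0$:*

1. *The contrast change $V(x)_i=x_i+\frac\sigma3(2x_i-1)$ belongs to $\mathcal L(\sigma,r,\rho)$, and some image $x$ satisfies*
$$
D_{TV}(V(x)+W,\;x+W)\ge\tfrac34-2e^{-cd\sigma^2/\tau^2}.
$$
2. *If the $W_i$ are independent, then*
$$
D_{TV}(\sigma N+W,\;W)\ge1-2e^{-cd\sigma^4/\tau^4}.
$$

**Part 1** is a version of the known $\ell_\infty$ obstruction, included for comparison. It allows any dependence among the $W_i$. **Part 2** shows that independent injection, which includes the scheme of Shi et al., needs variance of order $\sigma^2\sqrt d$ even to absorb Gaussian noise.

Theorem 1 rests on a counting argument. After Gaussian smoothing, a chain of corruptions is almost determined by a truncated expansion, which we call its *signature*. There are far fewer signatures than chains, and prepending a corruption acts injectively on them. Hence some distribution on signatures barely changes when one more corruption is prepended. The test corruption then looks like part of the training augmentation.

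### 3.2 Dimension-Free Analysis for Correlated Additive Noise

Let $\mathcal A(\sigma,r)$ contain all corruptions $V(x)=x+E$, where $E$ is a stationary, $r$-dependent field with $\mathbb EE_0=0$ and $\|E_0\|_{L^{10D}}\le\sigma$. Both the marginal law and the dependence structure are unknown. In particular, $E$ need not be a linear filtering of independent variables.

**Theorem 2.** *For every $\sigma>0$ and $\varepsilon\in(0,1]$ there is a stationary, centered field $W$ on $\mathbb Z^2$ with*

$$
\mathbb EW_0^2\le C(r)\,\sigma^2/\varepsilon \tag{5}
$$

*such that $K(x)=x+W$ is $(\varepsilon,0)$-absorbing for $\mathcal A(\sigma,r)$ at every image size.*

The law of the injected noise is itself drawn at random for each image, which is how Part 2 of Proposition 1 is avoided. A band-limited dither removes all high frequencies from the characteristic function. On the remaining band, adding $E$ has the same effect as shifting the intensities of countably many Poisson patterns. Randomizing those intensities hides the shift.

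### 3.3 Selection of the Injected Noise Intensity

Fix $\kappa\ge15$. Let $\mathcal I(\sigma,\kappa)$ be the class of additive i.i.d. noises with mean zero, variance at most $\sigma^2$ and sixth moment at most $\kappa\sigma^6$. Let $\tau_*^2(\varepsilon)$ be the infimum of $\sup_i\mathbb EW_i^2$ over fields $W$ whose addition is $(\varepsilon,0)$-absorbing for this class at every image size.

**Theorem 3.** *For $\varepsilon\in(0,1]$,*

$$
\frac{\sigma^2}{e^\varepsilon-1}\le\tau_*^2(\varepsilon)\le\frac{\sigma^2}\varepsilon\big(1+C(\kappa)\,\varepsilon^{1/6}\big). \tag{6}
$$

The lower bound already holds for one pixel and one known centered noise of variance $\sigma^2$. To leading order, neither the resolution nor ignorance of the noise type costs anything. The same bound shows that (5) has the optimal order in $\sigma$ and $\varepsilon$.

**Corollary 1.** *Let $W$ be any field admissible in the definition of $\tau_*^2(\varepsilon)$, with $\sup_i\mathbb EW_i^2\le\tau^2$. Enumerate the sites as $i_1,i_2,\dots$, and let $S=\liminf_n\frac1n\sum_{l\le n}W_{i_l}^2$ be the realized intensity. Then*

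$$
\int_0^\infty\big|\mathbb P\{\varepsilon S/\sigma^2>t\}-e^{-t}\big|\,dt\le\frac{\varepsilon\tau^2}{\sigma^2}-1+2\varepsilon. \tag{7}
$$

For their average-KL criterion and a Gaussian source, Shi et al. obtain a fixed training variance equal to half the largest test variance. Under criterion (1) with $\eta=0$, every asymptotically optimal additive injection has an asymptotically exponential intensity.

## 4 Examples

Table 1 places several common corruptions, most of them tested by Shi et al., within these results. All are taken without clipping.

**Table 1: Corruptions and the results that cover them.**

| Corruption | Result |
|---|---|
| Gaussian, uniform or Laplacian noise | Theorem 3, $\kappa=90$ |
| Gaussian noise colored by an unknown $7\times7$ filter | Theorem 2, $r=6$ |
| Speckle, $x_i+ax_iU_i$ | Theorem 1 |
| Gaussian shot-noise model, $x_i+a\sqrt{x_i+b}\,U_i$ with $b>0$ | Theorem 1, $\rho<b$ |
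| Weak blur $x+a(k*x-x)$, or a weak analytic tone curve | Theorem 1 |

In the last three rows, the amplitude must satisfy (4). Gaussian or Laplacian variables $U_i$ can be truncated at a multiple of $L$. This changes the law of $V(x)$ by at most $\eta$ in total variation, and the extra factor of $L$ is absorbed by the constant in (4).

## 5 Conclusion

A suitably randomized injection transfers training performance to unseen corruptions for every model. The injected amplitude exceeds that of the corruption by a factor $d^{o(1)}$ for analytic, stationary, finite-range corruptions. For centered stationary finite-range additive noise with enough moments, the factor does not depend on $d$, and in the i.i.d. case we determine its leading constant. We do not know whether the factor in Theorem 1 can be made polylogarithmic.

## A Notations and Definitions

**Notations.** Images have one channel. Patches at the boundary are padded by repeating the nearest pixel. Fields on $\mathbb Z^2$ are restricted to $\Lambda$ when added to images. Distances between sites are in $\ell_\infty$, the imaginary unit is $\mathrm i$, and $D_{TV}$ is the total variation distance between laws.

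**Dependence.** A field is *stationary* if its law is invariant under translations. It is *$r$-dependent* if its restrictions to any two sets at distance greater than $r$ are independent.

**Connected sets.** A set is *$r$-connected* if it is connected in the graph joining sites at distance at most $r$. At most $D^{2(k-1)}$ such sets of size $k$ contain a given site, since each is the range of a walk of length $2(k-1)$ around a spanning tree.

## B Theoretical Proofs

### B.1 A Zero-Free Lemma

The following is a standard form of Dobrushin's induction.

**Lemma 1.** *Let $T\subset\mathbb Z^2$ be finite. Let $(F_i)_{i\in T}$ be complex and $r$-dependent, with*
$$
\mathbb E\prod_{i\in S}|F_i|\le(8D^2)^{-|S|}\qquad\text{for all }S\subseteq T.
$$
*Then each $Z_S=\mathbb E\prod_{i\in S}(1+F_i)$ is nonzero, and $|Z_S/Z_{S\setminus\{i\}}-1|\le\frac1{2D}$ for $i\in S$.*

*Proof.* Induct on $|S|$. Expand the product, and group the terms containing $F_i$ by the $r$-connected component $U$ of $i$. Writing $U^+$ for the $r$-neighborhood of $U$, independence gives

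$$
Z_S-Z_{S\setminus\{i\}}=\sum_{\substack{i\in U\subseteq S\\U\ r\text{-connected}}}\Big(\mathbb E\prod_{j\in U}F_j\Big)Z_{S\setminus U^+}.
$$

By induction, $|Z_{S\setminus U^+}/Z_{S\setminus\{i\}}|\le(1-\frac1{2D})^{-D|U|}\le2^{|U|}$. Therefore

$$
\Big|\frac{Z_S}{Z_{S\setminus\{i\}}}-1\Big|\le\sum_{k\ge1}D^{2(k-1)}(4D^2)^{-k}\le\frac1{2D}.\qquad\square
$$

Add the sites in a fixed order and sum the principal logarithms of these ratios. The result is a logarithm of $Z_T$ of modulus at most $|T|$. It vanishes when all $F_i=0$, and it is holomorphic in any parameters on which the $Z_S$ depend holomorphically.

### B.2 Proof of Theorem 1

Constants in this proof depend only on $r$ and $\rho$. Put

$$
\Gamma=\sqrt{L\log L},\qquad m=\lceil L/\Gamma\rceil,\qquad R=e^{3\Gamma},\qquad q=1+2\sqrt L.
$$

Since $L>e$, we have $1\le\Gamma\le L$ and $m\log L\le2\Gamma$.

**Step 1: polynomial corruptions.** We use the following classical bound (Trefethen, 2013, Theorem 8.1). A function holomorphic and bounded by $\sigma$ inside the Bernstein ellipse of parameter $\varrho$ has $k$-th Chebyshev coefficient at most $2\sigma\varrho^{-k}$ in modulus. Also, the $k$-th Chebyshev polynomial is bounded by $\varrho^k$ there.

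Choose $\lambda>1$ so that the closed ellipse of parameter $\lambda^2$ for $[0,1]$ lies within distance less than $\rho$ of that interval. Choose $\rho'\in(0,\rho]$ so that the $\rho'$-neighborhood of the interval lies inside the ellipse of parameter $\lambda$. For $\alpha\in\mathbb N^D$, let $b_\alpha$ be $\lambda^{-|\alpha|}$ times the tensor Chebyshev polynomial of index $\alpha$. Applying the bound in each variable gives, on $\Omega_{\rho'}$,

$$
g_i=\sum_\alpha c_{i,\alpha}b_\alpha,\qquad|b_\alpha|\le1,\qquad|c_{i,\alpha}|\le2^D\sigma\lambda^{-|\alpha|}.
$$

The coefficients are real and form a stationary $r$-dependent field. They satisfy
$$
\sum_\alpha|c_{i,\alpha}|\le s:=2^D(1-1/\lambda)^{-D}\sigma.
$$
Keeping only degrees at most $CL$ in each variable leaves a set $\mathcal P$ of at most $(CL+1)^D$ indices. For a suitable constant, this changes $g_i$ by at most $\sigma\eta/(3d)$.

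Let $\mathcal V$ be the class of all corruptions (3) with $g_i=\sum_{\alpha\in\mathcal P}c_{i,\alpha}b_\alpha$, where the coefficient field is real, stationary and $r$-dependent, and $\sum_\alpha|c_{i,\alpha}|\le s$. A *chain* $u=(V_1,\dots,V_j)$ applies members of $\mathcal V$ independently, starting with $V_1$.

**Step 2: a finite expansion.** For $V\in\mathcal V$, $\zeta\in\mathbb C$ and entire $f$, set $V^\zeta f(x)=\mathbb Ef(x+\zeta g(x))$, where $g(x)_i=g_i(x_{[i]})$. This is entire in $(\zeta,x)$. Its coefficient of $\zeta^k$ is

$$
\frac1{k!}\sum_{i_1,\dots,i_k\in\Lambda}\ \sum_{\alpha_1,\dots,\alpha_k\in\mathcal P}\Big(\mathbb E\prod_lc_{i_l,\alpha_l}\Big)\Big(\prod_lb_{\alpha_l}(x_{[i_l]})\Big)\partial_{i_1}\cdots\partial_{i_k}f(x). \tag{8}
$$

A tuple $(i_1,\dots,i_k)$ partitions $\{1,\dots,k\}$ into $r$-connected components. Two tuples have the same *shape* if they give the same partition and differ by a translation on each component. There are at most $(kD)^k$ shapes, because a spanning forest is specified by a parent and an offset for each index.

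By stationarity and $r$-dependence, the moment in (8) depends only on the shape and on $\alpha_1,\dots,\alpha_k$. Call these data a *letter* $t$ of degree $k$. Let $\mu_t(V)\in[-1,1]$ be the moment divided by $s^k$, and define

$$
\mathcal D_t=\frac{s^k}{k!}\sum_{\substack{(i_1,\dots,i_k)\in\Lambda^k\\\text{with the shape of }t}}\Big(\prod_lb_{\alpha_l}(x_{[i_l]})\Big)\partial_{i_1}\cdots\partial_{i_k}.
$$

These operators do not depend on $V$, and

$$
V^\zeta=I+\sum_t\zeta^{\deg t}\mu_t(V)\mathcal D_t. \tag{9}
$$

The number of noncommutative monomials $t_1\cdots t_p$ with total degree between $1$ and $m$ is at most
$$
M:=(2mD|\mathcal P|)^m\le e^{C\Gamma}.
$$

**Step 3: signatures.** For a constant $C_1$ chosen below, put

$$
n=\lceil e^{C_1\Gamma}/\varepsilon\rceil,\qquad Q=\big\lceil200Mm^3(nmd^3)^m/\varepsilon\big\rceil.
$$

Work in the ring of noncommutative integer polynomials in the letters, modulo all monomials of degree greater than $m$. Define

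$$
\operatorname{sig}(V)=1+\sum_{\deg t\le m}\lfloor Q\mu_t(V)\rfloor\,t,\qquad\operatorname{sig}(u)=\operatorname{sig}(V_1)\cdots\operatorname{sig}(V_j).
$$

Each $\operatorname{sig}(V)$ is $1$ plus a nilpotent element, so it is invertible. Left multiplication by it is therefore injective.

Let $\mathcal S$ be the set of signatures of chains of length at most $n$, including the empty chain. Their coefficients are integers of modulus at most $(nQ)^m$. Hence

$$
\log|\mathcal S|\le M\log\big(3(nQ)^m\big)\le Cm^2M(L+\log n)\le(C_1+3)e^{C_2\Gamma},
$$

where $C_2$ does not depend on $C_1$. Since $\varepsilon n\ge e^{C_1\Gamma}$, we can fix $C_1$ so large that

$$
|\mathcal S|\,e^{-\varepsilon n/2}\le\eta/3. \tag{10}
$$

By enlarging the constant in (4), we may now assume

$$
qn^5Rs\le c_0\tau \tag{11}
$$

for any prescribed $c_0=c_0(r,\rho)>0$. All smallness conditions below follow from (11) and $\tau\le1$.

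**Step 4: equal signatures give nearly equal densities.** Fix $x\in[0,1]^d$ and $w\in\mathbb R^d$ with $\|w-x\|_\infty\le q\tau$. Let $p_u(w)$ be the output density when we apply $u$ to $x$ and add $\tau N$. We claim that chains $u,u'$ of length at most $n$ with equal signatures satisfy

$$
|\log p_u(w)-\log p_{u'}(w)|\le\varepsilon/2. \tag{12}
$$

Put $f(z)=\exp(-\sum_i(w_i-z_i)^2/2\tau^2)$ and

$$
Z_u(\zeta)=\frac{(V_1^\zeta\cdots V_j^\zeta f)(x)}{f(x)}.
$$

Then $p_u(w)/p_{u'}(w)=Z_u(1)/Z_{u'}(1)$.

*Zero-freeness.* Let $E_i(\zeta)$ be the total displacement of pixel $i$ when every rule in the chain is multiplied by $\zeta$. For $|\zeta|\le R$, induction over the steps gives $|E_i(\zeta)|\le nRs<\rho'$. The displacement at $i$ depends only on rules within distance $(n-1)r$ of $i$, so this field is $2nr$-dependent. Moreover, $Z_u(\zeta)=\mathbb E\prod_i(1+F_i)$, where

$$
F_i=\exp\Big(\frac{(w_i-x_i)E_i}{\tau^2}-\frac{E_i^2}{2\tau^2}\Big)-1,\qquad|F_i|\le\frac{4qnRs}\tau\le\frac1{8(4nr+1)^4}.
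$$

Lemma 1, with range $2nr$, gives $Z_u=e^{h_u}$ on $|\zeta|\le R$. Here $h_u$ is holomorphic, $h_u(0)=0$ and $|h_u|\le d$. By Cauchy's estimate, the terms of degree greater than $m$ contribute at most

$$
4dR^{-m-1}\le4de^{-3L}\le\varepsilon/4 \tag{13}
$$

to $|h_u(1)-h_{u'}(1)|$.

*Low-order coefficients of $Z_u$.* By (9), the coefficient of $\zeta^k$ in $Z_u$ is

$$
\sum_{\deg(t_1\cdots t_p)=k}\Big(\sum_{j_1<\dots<j_p}\prod_l\mu_{t_l}(V_{j_l})\Big)\frac{(\mathcal D_{t_1}\cdots\mathcal D_{t_p}f)(x)}{f(x)}.
$$

For $1\le k\le m$, the inner sum is within $mn^m/Q$ of $Q^{-p}$ times the coefficient of $t_1\cdots t_p$ in $\operatorname{sig}(u)$.

To bound the last factor, consider the polydisc of radius $s/d$ about $x$. On it, $|b_\alpha|\le1$ and $|f|\le ef(x)$. Apply Cauchy's estimate, shrinking the radius by $s/(md)$ for each derivative. An operator $\mathcal D_t$ of degree $a$ then multiplies the supremum by at most $s^ad^a(md/s)^a=(md^2)^a$. The last factor is thus at most $e(md^2)^m$ in modulus. Consequently the coefficients of $Z_u$ and $Z_{u'}$ through degree $m$ differ by at most

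$$
\Delta=2eMm(nmd^2)^m/Q.
$$

*Passing to logarithms.* On $|\zeta|\le1/d$, Schwarz's lemma gives $|h_u|,|h_{u'}|\le1$. On this disc,

$$
h_u-h_{u'}=(Z_u-Z_{u'})H,\qquad H=\Big(\int_0^1e^{th_u+(1-t)h_{u'}}\,dt\Big)^{-1}.
$$

The integral has real part at least $e^{-1}\cos1$. Hence $|H|\le6$, and the $k$-th coefficient of $H$ is at most $6d^k$ in modulus. The terms of degree at most $m$ therefore contribute at most $6m^2d^m\Delta\le\varepsilon/4$ to $|h_u(1)-h_{u'}(1)|$. Together with (13), this proves (12).

**Step 5: the injection.** For $y\in\mathcal S$, fix a shortest chain $u_y$ with signature $y$, and let $|y|$ be its length. Define $\Psi$ by drawing $y$ with probability

$$
\pi(y)\propto e^{-\varepsilon|y|/2}
$$

and applying $u_y$. Since $(n+1)s<\rho'/2$, it moves each pixel of an image in $[-s,1+s]^d$ by at most $ns\le\tau/n\le\varepsilon\tau$. The empty chain has weight $1$, so (10) gives $\pi\{|y|=n\}\le\eta/3$.

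First let $V\in\mathcal V$. If $|y|<n$, the chain $(V,u_y)$ has length at most $n$ and signature $y'=\operatorname{sig}(V)y\in\mathcal S$. The map $y\mapsto y'$ is injective. Also $|y'|\le|y|+1$, so $\pi(y)\le e^{\varepsilon/2}\pi(y')$. For $\|w-x\|_\infty\le q\tau$, (12) now gives

$$
\sum_{|y|<n}\pi(y)\,p_{(V,u_y)}(w)\le e^\varepsilon\sum_{y'\in\mathcal S}\pi(y')\,p_{u_{y'}}(w).
$$

The sum on the right is the density of $K(x)$. The chains move each pixel by at most $\tau$, so
$$
\mathbb P\{\|K(V(x))-x\|_\infty>q\tau\}\le2de^{-2L}\le\eta/3.
$$
This proves (1) for $\mathcal V$, with additive error $2\eta/3$.

Finally, let $V\in\mathcal L(\sigma,r,\rho)$, and couple it with its truncation $V'\in\mathcal V$ from Step 1. By Cauchy's estimate, every rule in $\mathcal V$ has $\ell_\infty$ Lipschitz constant at most $2Ds/\rho'$ on the real $\rho'/2$-neighborhood of the cube. Both trajectories stay in that neighborhood, and $(1+2Ds/\rho')^n\le e$. Using the same realization of $\Psi$, we obtain

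$$
\|\Psi(V(x))-\Psi(V'(x))\|_2\le\frac{e\sigma\eta}{3\sqrt d}\le\frac{\tau\eta}3.
$$

After adding $\tau N$, the two laws differ by at most $\eta/3$ in total variation. This completes the proof. $\square$

### B.3 Proof of Proposition 1

**Part 1.** The corruption lies in the class because $|2z-1|\le3$ within distance $1$ of $[0,1]$. Draw $x$ uniformly from $\{0,1\}^d$, and apply to the observed image $w$ the statistic

$$
\frac1d\sum_i(2x_i-1)\sin\frac{w_i-x_i}{2\tau}.
$$

Given $W$, its summands are independent and lie in $[-1,1]$. For $w=x+W$, its conditional mean is zero. For $w=V(x)+W$, its conditional mean is
$$
\sin\Big(\frac\sigma{6\tau}\Big)\cdot\frac1d\sum_i\cos\frac{W_i}{2\tau}.
$$
Since $\mathbb E(1-\cos\frac{W_i}{2\tau})\le\frac18$, Markov's inequality shows that this mean is at least $\sigma/(18\tau)$ with probability at least $\frac34$. Threshold at $\sigma/(36\tau)$ and apply Hoeffding's inequality. The bound holds on average over $x$, and hence for some $x$.

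**Part 2.** Use $\frac1d\sum_i\cos((w_i-\mathbb EW_i)/\tau)$. Its mean under $W$ is at least $\frac12$. Adding $\sigma N$ multiplies the mean by $e^{-\sigma^2/2\tau^2}$, which lowers it by at least $\sigma^2/(6\tau^2)$. Threshold at the midpoint and apply Hoeffding's inequality. $\square$

### B.4 Noise with a Random Lévy Exponent

For finitely supported $v,\omega:\mathbb Z^2\to\mathbb R$, let

$$
\psi_v(\omega)=\sum_{u\in\mathbb Z^2}\Big(e^{\mathrm i\langle\omega,v(\cdot-u)\rangle}-1-\mathrm i\langle\omega,v(\cdot-u)\rangle\Big).
$$

For $a\ge0$, $e^{a\psi_v}$ is the characteristic function of a centered field made of translates of $v$ with Poisson multiplicities. We have $|\psi_v(\omega)|\le\frac12\|v\|_1^2\|\omega\|_2^2$, and the second partial derivatives of $\psi_v$ are bounded by $\|v\|_1^2$.

**Lemma 2.** *Let $(v_j)$ be countably many patterns, and let $p_j>0$ satisfy*
$$
\sum_jp_j\le1,\qquad A_0:=\sum_jp_j\Big(1+\log\frac1{p_j}\Big)\|v_j\|_1^2<\infty.
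$$
*For $\theta>0$ and $\beta\in(0,\frac12]$, there is a stationary centered field $W$ with*

$$
\mathbb EW_0^2\le\frac{C+\theta+A_0(1+\log(1/\beta))}{1-\beta}, \tag{14}
$$

*where $C$ is universal, and with the following property. Suppose a field $\tilde E$, independent of $W$, satisfies*

$$
\mathbb Ee^{\mathrm i\langle\omega,\tilde E\rangle}=\exp\Big(-\frac t2\|\omega\|_2^2+\sum_ja_j\psi_{v_j}(\omega)\Big)\quad\text{whenever }\|\omega\|_\infty\le1, \tag{15}
$$

*with $t\ge0$, real $a_j$, and $t/\theta+\sum_j|a_j|/p_j\le\varepsilon$. Then $P_{\tilde E+W}\le e^\varepsilon P_W$.*

*Proof.* Fix a smooth even characteristic function $\varphi$ supported in $[-1,1]$, such as the normalized self-convolution of an even bump. For $\xi=(T,(\xi_j))$ with $T\ge0$ and $\sum_j|\xi_j|\|v_j\|_1^2<\infty$, put

$$
\Phi_\xi(\omega)=\Big(\prod_i\varphi(\omega_i)\Big)\exp\Big(-\frac T2\|\omega\|_2^2+\sum_j\xi_j\psi_{v_j}(\omega)\Big).
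$$

Let $\mathcal G$ be the set of such $\xi$ for which $\Phi_\xi$ is positive definite on every finite set of sites. It is measurable, since positivity can be tested at rational points. By the theorems of Bochner and Kolmogorov, each $\xi\in\mathcal G$ defines a stationary law $P_\xi$. Fourier inversion shows that $P_\xi$ is measurable in $\xi$. Every summable parameter with all $\xi_j\ge0$ lies in $\mathcal G$.

Let $\gamma$ be the following product law. The variable $T$ is exponential with mean $\theta$, and $\xi_j$ is Laplace with scale $p_j$ and center $p_j\log\frac1{\beta p_j}$. Then

$$
\gamma\{\xi_j<0\}=\frac{\beta p_j}2,\qquad\int\sum_j|\xi_j|\|v_j\|_1^2\,d\gamma\le A_0\Big(1+\log\frac1\beta\Big).
$$

In particular, $\gamma(\mathcal G)\ge1-\beta$. Draw $\xi$ from $\gamma$ conditioned on $\mathcal G$, and then draw $W$ from $P_\xi$. Differentiating $\Phi_\xi$ at zero shows that $W_0$ has conditional mean zero and conditional variance $-\varphi''(0)+T+\sum_j\xi_j\|v_j\|_2^2$. This gives (14).

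Write $a=(t,(a_j))$. Because $\Phi_\xi$ vanishes outside the unit cube, (15) implies $\Phi_\xi(\omega)\,\mathbb Ee^{\mathrm i\langle\omega,\tilde E\rangle}=\Phi_{\xi+a}(\omega)$ for all $\omega$. Hence $\mathcal G+a\subseteq\mathcal G$, and adding $\tilde E$ turns $P_\xi$ into $P_{\xi+a}$.

The translate of $\gamma$ by $a$ is at most $e^\varepsilon\gamma$. This follows on cylinder sets by comparing densities, and in general by the monotone class theorem. Therefore

$$
\mathbb P\{\tilde E+W\in A\}\le\frac1{\gamma(\mathcal G)}\int\mathbf 1_{\mathcal G}(\xi+a)P_{\xi+a}(A)\,d\gamma(\xi)\le e^\varepsilon\,\mathbb P\{W\in A\}.\qquad\square
$$

### B.5 Proof of Theorem 2

Constants depend only on $r$. Put $\tilde E=\delta E/\sigma$, where $\delta\le1$ will be small. We verify (15) with patterns and weights that do not depend on $E$.

**Patterns and weights.** Consider nonzero, finitely supported multi-indices $\alpha=(\alpha_{i,k})_{i\in\mathbb Z^2,k\in\mathbb Z}$. Let $S(\alpha)$ be the set of sites that occur in $\alpha$. For a large constant $b$, define

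$$
N_\alpha=\prod_{i,k}(1+|k|)^{\alpha_{i,k}},\qquad v_\alpha(i)=\sum_kk\alpha_{i,k},\qquad p_\alpha=b^{-|\alpha|}N_\alpha^{-4}.
$$

Then $\|v_\alpha\|_1\le N_\alpha$. Let $J$ contain one representative of each translation class for which $S(\alpha)$ is $r$-connected.

Put $y_k=b^{-7/8}(1+|k|)^{-3/2}$, and choose $b$ so that $Y=\sum_ky_k\le1/(4D^2)$. At one site, the nonzero multi-indices have total $y$-weight $\prod_k(1-y_k)^{-1}-1\le2Y$. Thus

$$
\sum_{\alpha\in J}p_\alpha^{7/8}N_\alpha^2\le\sum_{l\ge1}D^{2(l-1)}(2Y)^l\le1. \tag{16}
$$

Since $p(1+\log(1/p))\le8p^{7/8}$ on $(0,1]$, the hypotheses of Lemma 2 hold with $A_0\le8$.

**Expansion of the logarithm.** Fix a smooth, real, even $\chi$ that equals $1$ on $[-1,1]$ and is supported in $(-\pi,\pi)$. On $[-\pi,\pi]$, expand

$$
\chi(\omega)(e^{\mathrm i\omega y}-1)=\sum_{k\in\mathbb Z}f_k(y)e^{\mathrm ik\omega}.
$$

The coefficients are real by Hermitian symmetry. Ten integrations by parts give

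$$
|f_k(y)|\le\frac{C(|y|+|y|^{10})}{(1+|k|)^{10}},\qquad|\mathbb Ef_k(\tilde E_0)|\le\frac{C\delta^2}{(1+|k|)^{10}}. \tag{17}
$$

The second estimate uses $\mathbb E\tilde E_0=0$, which makes the $C^{10}$ norm of $\chi(\omega)(\mathbb Ee^{\mathrm i\omega\tilde E_0}-1)$ at most $C\delta^2$.

For complex $z_{i,k}$ with $|z_{i,k}|\le R(1+|k|)^8$, let $F_i=\sum_kz_{i,k}f_k(\tilde E_i)$. Taking $R=c/\delta$ with $c$ small, (17) gives $\|F_i\|_{L^D}\le1/(8D^2)$. Residues modulo $r+1$ split the sites into at most $D$ classes, within each of which the $F_i$ are independent. Hölder's inequality then gives $\mathbb E\prod_{i\in S}|F_i|\le\prod_{i\in S}\|F_i\|_{L^D}$, so Lemma 1 applies.

Let $a_\alpha$ be the Taylor coefficient of $z^\alpha$ in $\log\mathbb E\prod_{i\in T}(1+F_i)$. It does not depend on the finite set $T\supseteq S(\alpha)$, and it is real and translation invariant. It vanishes unless $S(\alpha)$ is $r$-connected, because otherwise the expectation over $T=S(\alpha)$ factorizes. Cauchy's estimate with this $T$ gives

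$$
|a_\alpha|\le|\alpha|R^{-|\alpha|}N_\alpha^{-8}=|\alpha|(b^2/R)^{|\alpha|}p_\alpha^2.
$$

When $\delta$ is small enough that $b^2/R\le\frac12$, it follows for $|\alpha|\ge2$ that

$$
|a_\alpha|\le C\delta^2p_\alpha^2. \tag{18}
$$

For $|\alpha|=1$, the coefficient is $\mathbb Ef_k(\tilde E_0)$, and (18) follows from (17).

**The representation.** Let $\|\omega\|_\infty\le1$ with support in $T$, and substitute $z_{i,k}=e^{\mathrm ik\omega_i}$ for $i\in T$. Then $1+F_i=e^{\mathrm i\omega_i\tilde E_i}$. Truncating in $k$ and passing to the limit, using (16)–(18), gives

$$
\mathbb Ee^{\mathrm i\langle\omega,\tilde E\rangle}=\exp\sum_{S(\alpha)\subseteq T}a_\alpha e^{\mathrm i\langle\omega,v_\alpha\rangle}.
$$

Divide by the same identity at $\omega=0$ and let $T\uparrow\mathbb Z^2$. The exponent becomes $\sum_\alpha a_\alpha(e^{\mathrm i\langle\omega,v_\alpha\rangle}-1)$. This series converges absolutely and can be differentiated termwise, since
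$$
\sum_\alpha|a_\alpha\langle\omega,v_\alpha\rangle|\le\|\omega\|_1\sum_{\alpha\in J}|a_\alpha|N_\alpha<\infty.
$$
Its derivative at zero vanishes because $\tilde E$ is centered, so we may subtract the linear terms. Grouping translates yields (15) with $t=0$.

By (18), $\sum_{\alpha\in J}|a_\alpha|/p_\alpha\le C\delta^2$. Take $\delta^2=c'\varepsilon$ with $c'$ small, and apply Lemma 2 with $\theta=1$ and $\beta=\frac12$. Multiplying the resulting field by $\sigma/\delta$ proves the theorem. $\square$

### B.6 Proof of Theorem 3

**Lower bound.** Take $E$ Gaussian with variance $\sigma^2$. Integrating $w_i^2$ against $P_{E+W}\le e^\varepsilon P_W$ gives $\mathbb EW_i^2+\sigma^2\le e^\varepsilon\,\mathbb EW_i^2$.

**Upper bound.** Since $\tau_*^2$ is nonincreasing, it suffices to treat $\varepsilon\le\varepsilon_0(\kappa)$. Put $\delta=\varepsilon^{2/5}$, $\tilde E=\delta E/\sigma$ and $t=\mathbb E\tilde E_0^2\le\delta^2$.

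Let $\hat\nu$ be the characteristic function of $\tilde E_0$. Its derivatives of orders $3$ through $6$ are bounded by $\kappa\delta^3$. Hence, in the norm of $C^6[-\pi,\pi]$,

$$
\hat\nu(\omega)=1-\tfrac t2\omega^2+O_\kappa(\delta^3),\qquad\log\hat\nu(\omega)+\tfrac t2\omega^2=O_\kappa(\delta^3).
$$

With $\chi$ as in B.5, the function $\chi(\omega)(\log\hat\nu(\omega)+\frac t2\omega^2)$ therefore has real Fourier coefficients with $|a_k|\le C\delta^3k^{-6}$ for $k\ne0$. The function and its derivative vanish at zero. Consequently, for $|\omega|\le1$,

$$
\log\hat\nu(\omega)=-\frac t2\omega^2+\sum_{k\ne0}a_k(e^{\mathrm ik\omega}-1-\mathrm ik\omega).
$$

By independence across pixels, this is (15) for the patterns $v_k=k\mathbf 1_{\{0\}}$. With $p_k=k^{-4}/3$, we have $\sum_kp_k\le1$, $A_0<\infty$ and $\sum_k|a_k|/p_k\le C_3\varepsilon^{6/5}$.

Apply Lemma 2 with $\beta=\varepsilon$ and $\theta=\delta^2/(\varepsilon-C_3\varepsilon^{6/5})$. After rescaling by $\sigma/\delta$, the variance is at most

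$$
\frac{\sigma^2}{\varepsilon(1-\varepsilon)}\Big(\frac1{1-C_3\varepsilon^{1/5}}+C\varepsilon^{1/5}\log\frac1\varepsilon\Big)\le\frac{\sigma^2}\varepsilon\big(1+C\varepsilon^{1/6}\big).\qquad\square
$$

### B.7 Proof of Corollary 1

Let $E$ be i.i.d. Gaussian with variance $\sigma^2$. Domination on every finite rectangle extends to the whole field by the monotone class theorem.

Almost surely $\sum_lW_{i_l}^2/l^2<\infty$. Kolmogorov's strong law, applied conditionally on $W$, gives $\frac1n\sum_{l\le n}W_{i_l}E_{i_l}\to0$. Thus $E+W$ has realized intensity $S+\sigma^2$, and

$$
\mathbb P\{S\ge u\}\le e^\varepsilon\,\mathbb P\{S\ge u+\sigma^2\}.
$$

Iterating from $u=0$ gives $\mathbb P\{\varepsilon S/\sigma^2>t\}\ge e^{-t-\varepsilon}$ for all $t\ge0$. Comparing both functions in (7) with $e^{-t-\varepsilon}$ bounds the integral by

$$
\Big(\frac{\varepsilon\,\mathbb ES}{\sigma^2}-e^{-\varepsilon}\Big)+(1-e^{-\varepsilon}).
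$$

Fatou's lemma gives $\mathbb ES\le\tau^2$, and (7) follows. $\square$

## C Limitations

The results compare test risk with the population risk under the training injection. They do not assert that the latter is small. The constants in Theorems 1 and 2 are too large to recommend these injections at ordinary image sizes, and we give no efficient sampler for the signature distribution.

Salt-and-pepper noise, exact Poisson noise, JPEG compression, strong blur and clipping before the injection lie outside the stated classes. Some regularity in Theorem 1 is needed to separate it from the adversarial problem: on an image with distinct pixel values, an unrestricted pointwise rule can produce any perturbation of amplitude $\sigma$.
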